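\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\supp}{supp}

\title{On the range of concavity\\ of the Mahler volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrell, Henrot and Lamboley observed that the Mahler volume $|K||K^\circ|$, as a function of the support function of $K\subset\R^d$, has a negative second derivative in directions with small support. They proved this for all planar bodies, and in higher dimensions where the boundary is $C^2$ with positive curvature. They asked for a non-smooth version when $d\ge3$.

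We determine the integrability of the curvature that such a version requires. Let $d\geq 3$ and let $\kappa\in(0,\infty]$ be the generalized Gauss curvature, as a function of the normal. Concavity holds, with no smoothness assumption, wherever $\kappa^{(d-2)/2}$ is locally integrable. This cannot be weakened: we construct symmetric bodies with $\kappa\in L^r$ for all $r<(d-2)/2$ at which the second derivative is positive along convexity-preserving perturbations located in any prescribed pair of opposite caps. For suitably centered bodies we also bound the number of non-concave directions by a linear invariant of $K$, with a bound of optimal order. The main tool is a Cwikel--Lieb--Rozenblum estimate for the linearized Monge--Amp\`ere operator on convex domains, which needs no doubling condition.

\medskip
{\it Keywords:} Mahler volume, second variation, linearized Monge--Amp\`ere operator.
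\end{abstract}

\section{Introduction and results}

The purpose of this paper is to find how far the concavity property of the Mahler volume discovered in \cite{HHL} extends to non-smooth convex bodies. We give a sufficient condition on the curvature, and examples which show that it is sharp.

\medskip\noindent{\bf Notation:}\medskip

Throughout, $d\ge3$, and we put
$$n=d-1,\qquad s=\frac{d-2}{2}=\frac{n-1}{2}.$$
We write $\BB$ for the unit ball and $\sigma$ for the surface measure on $\Sph$. Let $K$ be a convex body with $0$ in its interior, $K^\circ$ its polar and $h$ its support function. By Alexandrov's theorem the matrix $h''+h\Id$ exists almost everywhere on $\Sph$. We set
$$\kappa=1/\det(h''+h\Id)\in(0,\infty].$$
If $\partial K$ is $C^2$ with positive curvature, then $\kappa$ is the Gauss curvature and $\int_{\Sph}\kappa^s d\sigma=\int_{\partial K}\kappa^{d/2}$.

The Mahler volume is $J(h)=A(h)B(h)$, where $A(h)=|K|$ and $B(h)=|K^\circ|=\frac1d\int h^{-d}d\sigma$. Mixed volumes extend $A$ to a polynomial on the space $\D$ of differences of support functions, which contains $C^2(\Sph)$; see \cite{Sc}. Thus $J''(h)\cdot(v,v)$ is defined for every $K$ and every $v\in\D$. We call $v$ {\it admissible} if $h+tv$ is a support function for all small $|t|$. Admissible directions form a vector space, and along them $J''$ is the second derivative of the Mahler volume of an actual family of bodies.

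\medskip\noindent{\bf The concavity property:}\medskip

It is shown in \cite{HHL} that $J''(h)\cdot(v,v)<0$ when $v\neq 0$ has small support in a region where $h$ is $C^2$ and $h''+h\Id>0$. In the plane the same conclusion is obtained at every convex body. Finding a non-smooth version in higher dimensions is left there as a challenge. Our first result is such a version.

\begin{theorem}\label{th:local}
For $d\ge3$ and $R\ge1$ there is $c=c(d,R)>0$ with the following property. Let $K$ be a convex body with $\BB\subset K\subset R\BB$, let $\omega$ be an open spherical cap of radius at most $\pi/4$, and let $\Omega=\omega$ or $\Omega=\omega\cup(-\omega)$. If
$$\int_\Omega\kappa^{(d-2)/2}\,d\sigma\le c,$$
then for every nonzero $v\in\D$ with compact support in $\Omega$,
$$J''(h)\cdot(v,v)\le\tfrac12B(h)\,A''(h)\cdot(v,v)<0.$$
\end{theorem}

So concavity holds near every normal around which $\kappa^{(d-2)/2}$ is integrable. Under any weaker growth condition it may fail on every open set at once, even for admissible directions.

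\begin{theorem}\label{th:example}
Let $d\ge3$, $\eta>0$, and let $\Phi:(0,\infty)\to[0,\infty)$ satisfy $\liminf_{\tau\to\infty}\Phi(\tau)/\tau^{(d-2)/2}=0$. There is a symmetric convex body $\BB\subset K\subset(1+\eta)\BB$ such that:
\begin{itemize}
\item[(i)] $\kappa<\infty$ almost everywhere and $\int_{\Sph}\Phi(\kappa)\,d\sigma<\infty$;
\item[(ii)] for every nonempty open $O\subset\Sph$, the form $J''(h)$ is positive definite on an infinite-dimensional space of even admissible directions supported in $O\cup(-O)$.
\end{itemize}
\end{theorem}

The choice $\Phi(\tau)=\tau^s/\log(2+\tau)$ gives $\kappa\in L^r$ for all $0<r<s$.

\medskip\noindent{\bf The number of non-concave directions:}\medskip

Let $\ind(K)$ be the supremum of the dimensions of the subspaces of $\D$ on which $J''(h)\ge0$, and let
$$\Lambda(K)=\frac1{d|K^\circ|}\int_{\Sph}\left(\frac{|K|}{|K^\circ|}\,\frac{\kappa}{h^{d+1}}\right)^{(d-2)/2}h^{-d}\,d\sigma .$$
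Both quantities are invariant under invertible linear maps. For $\Lambda$, this is because $\kappa/h^{d+1}$ is the centro-affine curvature and $h^{-d}d\sigma/d$ is the cone measure of $K^\circ$. For smooth bodies with positive curvature, $\Lambda$ is a normalization of the $L_p$ affine surface area with $p=-d^2/(d-2)$.

\begin{theorem}\label{th:index}
Let $d\ge3$. If $-K\subset dK$, in particular if $K$ is symmetric or has its centroid or Santal\'o point at $0$, then
$$\ind(K)\le C_d\,\Lambda(K).$$
This order is optimal. The bodies $K_\eps=[-1,1]^d+\eps\BB$ satisfy $\Lambda(K_\eps)\to\infty$ as $\eps\to0$, and for small $\eps$ their form $J''$ is positive definite on a space of even admissible directions of dimension at least $c_d\Lambda(K_\eps)$.
\end{theorem}

\begin{remark}
For $d=2$ the exponent vanishes and $\Lambda\equiv1$. This is consistent with the planar result of \cite{HHL}, which has no hypothesis. Theorem \ref{th:example} shows that the plane is the only case of this kind.
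\end{remark}

The threshold can already be seen on the unit balls $B_p^d$ of $\ell_p^d$.

\begin{corollary}\label{cor:lp}
Let $d\ge3$. If $2-\frac2d<p<\infty$, then $\ind(B_p^d)<\infty$. If $1<p<2-\frac2d$, then $J''$ at $B_p^d$ is positive definite on an infinite-dimensional space of even admissible directions.
\end{corollary}

The positive results come from an eigenvalue estimate whose constant does not depend on the convex function.

\begin{theorem}\label{th:clr}
Let $n\ge2$, let $G\subset\R^n$ be bounded, open and convex, and let $\varphi\in C^\infty(G)$ with $D^2\varphi>0$. If $\V\subset C_c^\infty(G)$ is a finite-dimensional space on which
$\int_G\cof(D^2\varphi)\nabla w\cdot\nabla w\,dx\le\lambda\int_Gw^2dx$, where $\lambda>0$, then
$$\dim\V\le C_n\,\lambda^{n/2}\int_G(\det D^2\varphi)^{-(n-1)/2}dx .$$
\end{theorem}

Up to the constant, the right-hand side is the term given by Weyl's law. The closest earlier results that we know are the Sobolev inequalities of Tian and Wang \cite{TW} and of Maldonado \cite{Ma}, which require doubling-type conditions on $\det D^2\varphi\,dx$. Without such conditions, the Alexandrov--Bakelman--Pucci principle bounds the first eigenvalue, but with the exponent $n-1$ instead of $(n-1)/2$.

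As for the Mahler volume, we know of no extension of the concavity property of \cite{HHL} to non-smooth bodies when $d\ge3$. Related second-order arguments for other functionals appear in \cite{BFL}. Shadow systems \cite{MR} and projective perturbations \cite{Kl} apply to all bodies, but they are different deformations from $h+tv$. Mahler's conjectures have been proved for $d=3$ \cite{IS,CLXX}, and proofs in all dimensions are announced in \cite{OA}; we use none of these works. Our results concern the functional itself. They give nothing new about its local minimizers, at which $\kappa=\infty$ almost everywhere by \cite{RSW}.

The proofs combine several known ideas. Our cells are a variant of Macbeath regions and cap coverings \cite{BaL}, with the duality between caps of a body and of its polar used in \cite{AAFM}. Chaining and truncation are the usual way from Poincar\'e to Sobolev inequalities \cite{HK}. The use of Bessel's inequality for an energy-orthonormal family follows Rumin \cite{Ru} and Frank \cite{F}.

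Section \ref{s:ma} contains the eigenvalue estimate, Section \ref{s:conc} applies it to the Mahler volume, and Section \ref{s:ex} contains the examples. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ when also $b\lesssim a$. The constants depend only on $d$, and on $R$ when it is present.

\section{The linearized Monge--Amp\`ere operator}\label{s:ma}

\subsection{A dual formulation of the energy}

Let $G\subset\R^n$ be open and convex and let $\varphi\in C^\infty(G)$ with $D^2\varphi>0$. Until Section \ref{ss:clr} we assume that either $G=\R^n$, or $G$ is bounded and $\varphi\to+\infty$ at $\partial G$. Then $\nabla\varphi$ is a diffeomorphism onto an open convex set $G^*$, on which the Legendre transform $\psi$ of $\varphi$ is smooth. Moreover $\sup_{y\in G^*}(x\cdot y-\psi(y))$ equals $\varphi(x)$ in $G$ and $+\infty$ outside $G$; see \cite[\S26]{Ro}.

We identify functions of $x\in G$ with functions of $y=\nabla\varphi(x)$. For $P\subset G^*$ let $w_P=|P|^{-1}\int_Pw\,dy$ and
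$$\E(w;P)=\int_P(D^2\psi)^{-1}\nabla_yw\cdot\nabla_yw\,dy,\qquad \E(w)=\E(w;G^*)=\int_G\cof(D^2\varphi)\nabla_xw\cdot\nabla_xw\,dx .$$
For vector-valued $w$ we add the energies of the components. Define
$$\Delta(x,y)=\varphi(x)+\psi(y)-x\cdot y\ge0,\qquad S(x,t)=\{y\in G^*:\Delta(x,y)<t\}.$$
The set $S(x,t)$ is bounded, open and convex, and shrinks to $\nabla\varphi(x)$ as $t\to0$. By convexity,
\begin{equation}\label{eq:dil}
S(x,at)-\nabla\varphi(x)\subset a\big(S(x,t)-\nabla\varphi(x)\big)\qquad(a\ge1).
\end{equation}

\begin{lemma}\label{lem:poinc}
If $P\subset S(x,t)$ is nonempty, open and convex, and $w$ is a bounded $C^1$ map into $\R^N$, then $\int_P|w-w_P|^2dy\le3t\,\E(w;P)$.
\end{lemma}

\begin{proof}
The Brascamp--Lieb inequality (\cite{BL}; see \cite{KM} for convex domains) states that for $D^2F>0$,
$$\inf_{a\in\R}\int_P(w-a)^2e^{-F}\le\int_P(D^2F)^{-1}\nabla w\cdot\nabla w\;e^{-F}.$$
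Apply it to each component with $F=\Delta(x,\cdot)/t$, which lies between $0$ and $1$ on $P$.
\end{proof}

This controls $w$ in $L^2(dy)$, whereas we need $L^2(dx)$. To pass from one to the other we use the sets
$$M(x,t)=\{x+u:\ |u\cdot(y-y')|\le t/2\ \text{ for all }y,y'\in S(x,t)\}.$$

\begin{lemma}\label{lem:M}
The set $M(x,t)$ increases with $t$, lies in $G$, and satisfies $|M(x,t)||S(x,t)|\approx t^n$. If $x'\in M(x,t)$, then
$$S(x,t)\subset S(x',2t)\quad\text{and}\quad S(x',t)\subset S(x,2t).$$
\end{lemma}

\begin{proof}
The set $M(x,t)-x$ is $t/2$ times the polar of $S(x,t)-S(x,t)$. So monotonicity follows from \eqref{eq:dil}, and the volume estimate from John's theorem.

Let $x'=x+u\in M(x,t)$, $y_0=\nabla\varphi(x)$ and $g=\Delta(x,\cdot)$. By \eqref{eq:dil}, $|u\cdot(y-y_0)|\le\frac12\max(t,g(y))$ on $G^*$. Hence $a:=\sup_y\big(u\cdot(y-y_0)-g(y)\big)$ lies in $[0,t/2]$. Since $a$ is finite, $x'\in G$, and
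$$\Delta(x',y)=g(y)-u\cdot(y-y_0)+a .$$
The right side is less than $2t$ if $g(y)<t$, and at least $t$ if $g(y)\ge2t$.
\end{proof}

\subsection{A family of cells}

Fix a compact set $Z\subset G$ and $T>0$. For each $k\ge0$, put $t=2^{-k}T$ and choose a maximal family of points $x_Q\in Z$ such that the sets $M_Q=M(x_Q,t)$ are disjoint. It is finite, because the sets $S(x,t)$, $x\in Z$, are uniformly bounded. We call the indices $Q$ the {\it cells} of generation $k$ and height $t$. For each cell set
$$m_Q=|M_Q|,\qquad\Theta_Q=m_Q^2\,t^{1-n},\qquad S_Q=S(x_Q,4t),\qquad P_Q=b_Q+(1-\delta)(S_Q-b_Q),$$
where $b_Q$ is the centroid of $S_Q$ and $\delta=(4n\,32^n)^{-1}$. We abbreviate
$$w_Q=w_{P_Q},\qquad o_Q(w)^2=\frac1{|P_Q|}\int_{P_Q}|w-w_Q|^2dy,\qquad I=\int_{\bigcup_QM_Q}(\det D^2\varphi)^{-s}dx .$$
By maximality, for each $x\in Z$ and each $k$ we can choose a cell $Q=Q_k(x)$ of generation $k$ such that $M_Q$ meets $M(x,t)$.

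\begin{lemma}\label{lem:cells}
The cells have the following properties.
\begin{itemize}
\item[(a)] If $Q=Q_k(x)$, then $S(x,t)\subset S_Q\subset S(x,16t)$, $m_Q\approx|M(x,t)|$, and $x\in x_Q+5(M_Q-x_Q)$.
\item[(b)] $o_Q(w)^2\lesssim(\Theta_Q/m_Q)\,\E(w;P_Q)$.
\item[(c)] If $Q=Q_k(x)$ and $Q'=Q_{k+1}(x)$, then $m_Q\approx m_{Q'}$, $\Theta_Q\approx\Theta_{Q'}$ and $|w_Q-w_{Q'}|\lesssim o_Q(w)+o_{Q'}(w)$.
\item[(d)] In each generation, a point belongs to at most $C_n$ of the sets $P_Q$.
\item[(e)] For $\tau>0$, the number of cells of all generations with $\Theta_Q\ge\tau$ is at most $C_n\tau^{-n/2}I$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x'\in M(x,t)\cap M_Q$. Applying Lemma \ref{lem:M} twice through $x'$, we get $S(x,t')\subset S(x_Q,4t')$ and $S(x_Q,t')\subset S(x,4t')$ for all $t'\ge t$. This gives the inclusions and, with \eqref{eq:dil}, the comparison of volumes. It also gives $M(x,t)-x\subset4(M_Q-x_Q)$, and the last claim follows.

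(b) Use Lemma \ref{lem:poinc} and $|P_Q|\approx|S_Q|\approx t^n/m_Q$.

(c) Both $S_Q$ and $S_{Q'}$ lie between $S(x,t/2)$ and $S(x,16t)$, whose volumes differ by a factor at most $32^n$. This gives the first two claims. By the choice of $\delta$, each of $S_Q\setminus P_Q$ and $S_{Q'}\setminus P_{Q'}$ has volume at most $|S(x,t/2)|/4$. So $|P_Q\cap P_{Q'}|\approx|P_Q|\approx|P_{Q'}|$, and we average $|w_Q-w_{Q'}|\le|w-w_Q|+|w-w_{Q'}|$ over this intersection.

(d) Fix $y$ and let $Y=\{x\in G:\Delta(x,y)<8t\}$. Suppose that $y\in P_Q$. Since $M_Q\subset M(x_Q,4t)$, Lemma \ref{lem:M} gives $M_Q\subset Y$. Next, $y+\delta(S_Q-b_Q)\subset S_Q$, and $S_Q-S_Q\subset(n+1)(S_Q-b_Q)$ because $b_Q$ is the centroid. So for $p\in\frac\delta{n+1}(S_Q-S_Q)$ and $x\in Y$,
$$(x-x_Q)\cdot p=\Delta(x,y)+\Delta(x_Q,y+p)-\Delta(x_Q,y)-\Delta(x,y+p)\le12t .$$
Hence $|Y|\lesssim t^n/|S_Q|\approx m_Q$. The sets $M_Q$ with $y\in P_Q$ are thus disjoint subsets of $Y$, each of volume at least $c|Y|$.

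(e) Lemma \ref{lem:M} gives $\nabla\varphi(M_Q)\subset S_Q$. The mean of $\det D^2\varphi$ on $M_Q$ is therefore at most $Ct^n/m_Q^2=Ct/\Theta_Q$. If $\Theta_Q\ge\tau$, then $\det D^2\varphi\le2Ct/\tau$ on at least half of $M_Q$, and $m_Q\ge\tau^{1/2}t^s$. The number of such cells of height $t$ is at most
$$2\tau^{-1/2}t^{-s}\,\big|\{x\in\textstyle\bigcup_QM_Q:\ \det D^2\varphi(x)\le2Ct/\tau\}\big| .$$
Sum over $t=2^{-k}T$. Since $s>0$, at a given $x$ the relevant values of $t^{-s}$ add up to at most $C'(\tau\det D^2\varphi(x))^{-s}$. Finally, $\frac12+s=\frac n2$.
\end{proof}

\subsection{Counting the eigenvalues}

We shall truncate vector-valued functions with the $C^1$ map
$$\Psi:\R^N\to\R^N,\qquad\Psi(p)=\frac{|p|^{1/2}}{1+|p|}\,p .$$
It satisfies $\|D\Psi(p)\|^2\le\frac94|p|/(1+|p|)^2$ in operator norm, and $|\Psi(p)|\ge\frac12|p|^{1/2}$ for $|p|\ge1$. The next lemma says that it nearly preserves the property of having a small mean.

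\begin{lemma}\label{lem:trunc}
Let $p$ be a bounded random vector in $\R^N$ and $b=\mathbb E\Psi(p)$. If $|\mathbb Ep|\le1/20$ and $\mathbb E|\Psi(p)-b|^2\le1/400$, then $|b|\le1/4$.
\end{lemma}

\begin{proof}
Suppose that $|b|>1/4$, and put $e=b/|b|$ and $Y=\Psi(p)-b$. The vector $p$ is a multiple of $\Psi(p)$ by a factor at least $2$. So $p\cdot e\ge2(|b|-|Y|)$ if $|Y|\le|b|$. If $|Y|>|b|$, then $|p|\le1+4|\Psi(p)|^2\le1+16|Y|^2\le32|Y|^2$. In both cases $p\cdot e\ge2|b|-2|Y|-32|Y|^2$. Thus $\mathbb Ep\cdot e\ge\frac12-\frac1{10}-\frac{32}{400}>\frac1{20}$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:count}
Let $\V$ be a finite-dimensional space of bounded smooth functions on $G$, on which $\E$ is finite and positive definite. Let $\lambda>0$ and $\beta\ge0$. Suppose that every $w\in\V$ satisfies
$$\E(w)\le\lambda\int_Zw^2dx,\qquad\text{and}\qquad w_Q^2\le\beta^2\E(w)\ \text{ for all cells $Q$ of generation }0 .$$
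Then $\dim\V\le C_n\big(\lambda^{n/2}I+\lambda\beta^2|Z|\big)$.
\end{proposition}

\begin{proof}
Replace $(\varphi,T)$ by $(a\varphi,aT)$ with $a^{n-1}=1/\lambda$. This preserves the sets $M_Q$ and the means $w_Q$, and changes $\E,I,\beta^2$ into $\E/\lambda,\lambda^{n/2}I,\lambda\beta^2$. So we may assume $\lambda=1$, and also $I<\infty$.

\medskip\noindent{\bf$\bullet$ Step 1: An orthonormal family.}
Consider the subspace of $\V$ on which $w_Q=0$ for all cells with $\Theta_Q\ge1$. By Lemma \ref{lem:cells}(e) its codimension is at most $CI$. Let $W=(w_1,\dots,w_N)$ be an $\E$-orthonormal basis of it. It remains to bound $N$, and we have
\begin{equation}\label{eq:N}
N=\E(W)\le\int_Z|W|^2dx .
\end{equation}
For $\mu\in2^{\mathbb Z}$, let $\gamma_\mu$ be the measure with density $r/(1+r)^2$, $r=|W|/\mu$, with respect to the energy measure $\E(W;\cdot)$. Put $V^\mu=\Psi(W/\mu)$ and $\xi_Q=\mu^2m_Q$. Summing the densities, and using Lemma \ref{lem:cells}(b), we get
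\begin{equation}\label{eq:gamma}
\sum_\mu\gamma_\mu(G^*)\lesssim N,\qquad o_Q(V^\mu)^2\lesssim\frac{\Theta_Q}{\xi_Q}\,\gamma_\mu(P_Q).
\end{equation}
For fixed $\mu$ and $\xi,\vartheta\in2^{\mathbb Z}$, we say that $Q$ has {\it type} $(\xi,\vartheta)$ if $\xi_Q\in[\xi,2\xi)$ and $\Theta_Q\in[\vartheta,2\vartheta)$. Since $t^{n-1}=m_Q^2/\Theta_Q$ and $n\ge2$,
\begin{equation}\label{eq:type}
\text{the cells of a given type belong to a bounded number of generations.}
\end{equation}

\noindent{\bf$\bullet$ Step 2: A large value of $W$ requires energy.}
Let $\alpha=1/(2n)$, $\mu\ge40\beta$, and let $x\in Z$ satisfy $|W(x)|\ge\mu$. We claim that one of the cells $Q=Q_k(x)$ satisfies
\begin{equation}\label{eq:bad}
\xi_Q\lesssim1,\qquad\Theta_Q\lesssim1,\qquad\gamma_\mu(P_Q)\gtrsim\xi_Q^{1+\alpha}\,\Theta_Q^{\alpha-1}.
\end{equation}
We use the subscript $k$ for quantities attached to $Q_k(x)$. Let $k_0$ be the last index with $\Theta_k\ge1$, or $k_0=0$ if there is none. It is finite by Lemma \ref{lem:cells}(e). In the first case $W_{k_0}=0$, and in the second $|W_{k_0}|\le\beta$ by Bessel's inequality. By Lemma \ref{lem:cells}(c), $\Theta_k\lesssim1$ for all $k\ge k_0$. In particular $\xi_k\to0$.

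Let $k_1$ be the first index $k\ge k_0$ with $\xi_k\le L$, where $L=L(n)$ is to be chosen. By Lemma \ref{lem:cells}(b),(c), the difference of the means over two consecutive cells is a linear form of norm at most $C(\Theta_k/m_k)^{1/2}$ with respect to $\E$. Bessel's inequality and \eqref{eq:type} give
$$|W_{k_1}-W_{k_0}|\lesssim\mu\sum_{k_0\le k<k_1}(\Theta_k/\xi_k)^{1/2}\lesssim\mu L^{-1/2}.$$
We fix $L$ so large that $|W_{k_1}|\le\mu/20$. Since $m_k\approx|M(x,2^{-k}T)|$ and the latter decreases, $\xi_k\lesssim1$ for $k\ge k_1$.

The means $V^\mu_k$ tend to $V^\mu(x)$, and $|V^\mu(x)|\ge1/2$. Either $o_{k_1}(V^\mu)>1/20$, or $|V^\mu_{k_1}|\le1/4$ by Lemma \ref{lem:trunc}. In both cases, using Lemma \ref{lem:cells}(c) in the second, $\sum_{k\ge k_1}o_k(V^\mu)\gtrsim1$. On the other hand, \eqref{eq:type} gives $\sum_{k\ge k_1}(\xi_k\Theta_k)^{\alpha/2}\lesssim1$. So $o_k(V^\mu)^2\gtrsim(\xi_k\Theta_k)^\alpha$ for some $k\ge k_1$, and \eqref{eq:bad} follows from \eqref{eq:gamma}.

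\medskip\noindent{\bf$\bullet$ Step 3: Summation.}
Let $N_\mu(\xi,\vartheta)$ be the number of cells of type $(\xi,\vartheta)$. By \eqref{eq:type} and Lemma \ref{lem:cells}(d), at most $C\gamma_\mu(G^*)\xi^{-1-\alpha}\vartheta^{1-\alpha}$ of them satisfy \eqref{eq:bad}. We take the geometric mean of these two bounds, with weights $\alpha$ and $1-\alpha$. By Lemma \ref{lem:cells}(a), the points $x$ assigned to one such cell lie in a set of measure at most $C\xi/\mu^2$. Therefore, for $\mu\ge40\beta$,
$$\mu^2\,|\{x\in Z:|W(x)|\ge\mu\}|\lesssim\sum_{\xi,\vartheta\lesssim1}\xi^{\alpha^2}\vartheta^{(1-\alpha)^2}N_\mu(\xi,\vartheta)^\alpha\,\gamma_\mu(G^*)^{1-\alpha}.$$
A cell has a given type for at most one value of $\mu$. So Lemma \ref{lem:cells}(e) gives $\sum_\mu N_\mu(\xi,\vartheta)\lesssim\vartheta^{-n/2}I$. Summing over $\mu\ge 40\beta$ with H\"older's inequality and \eqref{eq:gamma}, we obtain
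$$\int_Z|W|^2dx\lesssim\beta^2|Z|+I^\alpha N^{1-\alpha}\sum_{\xi,\vartheta\lesssim1}\xi^{\alpha^2}\vartheta^{(1-\alpha)^2-1/4}.$$
The dyadic sum converges because $\alpha\le1/4$. With \eqref{eq:N} this yields $N\lesssim\beta^2|Z|+I$.
\end{proof}

\subsection{Proof of Theorem \ref{th:clr}}\label{ss:clr}

Let $b$ be a smooth convex function on $G$ tending to $+\infty$ at $\partial G$, for instance $b(x)=\int_{\R^n}e^{x\cdot p-h_G(p)}dp$, with $h_G$ the support function of $G$. Replace $\varphi$ by $\varphi+\eps b$. This does not decrease $\det D^2\varphi$, and for small $\eps$ the hypothesis holds with $2\lambda$.

Apply Proposition \ref{prop:count} with a compact set $Z$ containing the supports of all functions in $\V$. For cells of generation $0$ we have $|P_Q|\gtrsim T^n/|G|$, and so $|w_Q|\lesssim|G|T^{-n}\int|w|\,dy$. Hence we may let $\beta\to0$ by letting $T\to\infty$, which proves the theorem.\qed

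\section{Concavity under an integral condition}\label{s:conc}

\subsection{The functional in a chart}\label{ss:chart}

We have $B'(h)\cdot v=-\int vh^{-d-1}d\sigma$ and
\begin{equation}\label{eq:J}
\begin{aligned}
J''(h)\cdot(v,v)&=q_h(v)+2\,(A'(h)\cdot v)(B'(h)\cdot v),\\
q_h(v)&:=B(h)A''(h)\cdot(v,v)+(d+1)A(h)\int v^2h^{-d-2}d\sigma .
\end{aligned}
\end{equation}
By continuity of mixed volumes, all these terms are continuous when $h$, and two support functions whose difference is $v$, converge uniformly.

\medskip\noindent{\bf$\bullet$ Regularization.}
Let $\rho_j$ be smooth probability densities on $SO(d)$ whose supports shrink to the identity, and set
$$h_j(\theta)=\frac1j+\int h(g\theta)\rho_j(g)\,dg,\qquad v_j(\theta)=\int v(g\theta)\rho_j(g)\,dg .$$
These functions are smooth, $h_j''+h_j\Id>0$, and the terms of \eqref{eq:J} converge. The distributional Hessian of a convex function dominates its pointwise Hessian. The concavity of $\det^{1/n}$ and Jensen's inequality therefore give, almost everywhere,
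\begin{equation}\label{eq:jensen}
\kappa_j(\theta)^s\le\int\kappa(g\theta)^s\rho_j(g)\,dg .
\end{equation}

\noindent{\bf$\bullet$ Smooth bodies.}
Let $h$ and $v$ be smooth with $h''+h\Id>0$, and let $U=\cof(h''+h\Id)$. This matrix is divergence free, and (see \cite{C,HHL})
\begin{equation}\label{eq:A''}
A''(h)\cdot(v,v)=\int\big(v^2\tr U-U\nabla v\cdot\nabla v\big)d\sigma .
\end{equation}
Regularization has two consequences for general $h$. Formula \eqref{eq:A''} holds for smooth $v$ whenever $h$ is smooth near $\supp v$. Also, elements of $\D$ with disjoint supports are orthogonal for $A''(h)$ and for $q_h$.

Return to smooth $h$ and write $v=hz$. An integration by parts turns \eqref{eq:A''} into
\begin{equation}\label{eq:Gamma}
A''(h)\cdot(v,v)=n\int z^2h\,\kappa^{-1}d\sigma-\Gamma(z),\qquad\Gamma(z):=\int h^2\,U\nabla z\cdot\nabla z\,d\sigma .
\end{equation}
We parametrize the upper hemisphere by $\theta=(x,1)/|(x,1)|$, $x\in\R^n$. Using $1$-homogeneous extensions, put $\varphi(x)=h(x,1)$ and $w(x)=v(x,1)$. Then
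$$d\sigma=(1+|x|^2)^{-d/2}dx,\qquad\det D^2\varphi=(1+|x|^2)^{-(d+1)/2}\kappa^{-1}.$$
The set $G^*$ is the interior of the projection of $K$ on $\R^n$, and the upper boundary of $K$ is the graph of $-\psi$. If $v$ has compact support in the hemisphere, differentiating the integral of the Legendre transform of $\varphi+tw$ gives
\begin{equation}\label{eq:chart}
A'(h)\cdot v=\int w\det D^2\varphi\,dx,\qquad A''(h)\cdot(v,v)=-\E(w).
\end{equation}
For $w=\varphi z$, the same integration by parts as before shows that
$\Gamma(z)=\int\varphi^2\cof(D^2\varphi)\nabla z\cdot\nabla z\,dx$. As this holds for all compactly supported $z$, the two energy densities coincide on the hemisphere. If $\BB\subset K$ then $\varphi\ge1$, and hence
\begin{equation}\label{eq:EG}
\E(z)\le\Gamma(z)\qquad\text{for all }z\in C^\infty(\Sph).
\end{equation}

\subsection{Proof of Theorem \ref{th:local}}

Put $I_\Omega=\int_\Omega\kappa^sd\sigma$ and $a(v)=-A''(h)\cdot(v,v)$. We claim that
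\begin{equation}\label{eq:two}
\int v^2d\sigma\lesssim I_\Omega^{2/n}\,a(v),\qquad(A'(h)\cdot v)^2\lesssim a(v).
\end{equation}
We may assume that $h$ and $v$ are smooth and $h''+h\Id>0$. Indeed, we can apply that case to $h_j,v_j$ on slightly smaller caps and use \eqref{eq:jensen}. Since $a$ is additive over disjoint supports, we may also assume that $\Omega=\omega$.

In the chart centered at the center of $\omega$, the cap is a ball $G$ of radius at most $1$, and $a(v)=\E(w)$. The first inequality is Theorem \ref{th:clr} for the line spanned by $w$. For the second, integrate by parts in \eqref{eq:chart} to get
$$A'(h)\cdot v=-\frac1n\int_G\cof(D^2\varphi)\nabla w\cdot\nabla\varphi\,dx .$$
We conclude by the Cauchy--Schwarz inequality, because $|\nabla\varphi|\lesssim1$ and
$$\int_G\tr\cof(D^2\varphi)\,dx\le\int_G\det(D^2\varphi+\Id)\,dx=|\{\nabla\varphi(x)+x:x\in G\}|\lesssim1 .$$

Now \eqref{eq:two} shows that $a(v)>0$ for $v\ne0$. Inserted in \eqref{eq:J}, it gives
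$$J''(h)\cdot(v,v)\le-\big(B(h)-CI_\Omega^{1/n}-CI_\Omega^{2/n}\big)\,a(v).$$
As $B(h)\gtrsim1$, the theorem follows when $c$ is small.\qed

\subsection{Proof of the upper bound in Theorem \ref{th:index}}

Apply John's theorem to $K\cap(-K)$, which contains $K/d$. After a linear map we have $\BB\subset K\subset d^{3/2}\BB$, and then $\Lambda(K)\approx I_K:=\int_{\Sph}\kappa^sd\sigma$.

Let $J''(h)\ge0$ on a finite-dimensional space $\V\subset\D$. The form $J''(h)\cdot(v,v)+\int v^2d\sigma$ is positive definite on $\V$. This property persists when we regularize $h$ and a basis of $\V$, and $I_K$ does not increase, by \eqref{eq:jensen}. So it suffices to bound $\dim\V$ when this form is positive definite, all functions are smooth, $h''+h\Id>0$ and $\BB\subset K\subset R\BB$ with $R=d^{3/2}+1$. Note that $I_K\gtrsim1$ by Jensen's inequality, since $\int\kappa^{-1}d\sigma$ is the surface area of $K$.

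Write $v=hz$, and cover the sphere by the $2d$ charts centered at $\pm e_i$, each restricted to $Z=[-1,1]^n$. If $v\in\V\setminus\{0\}$ and $B'(h)\cdot v=0$, then \eqref{eq:J} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:contra}
\Gamma(z)<C_0\sum_{\rm charts}\Big(\int_Zz^2dx+\int_{\nabla\varphi(Z)}z^2dy\Big),
\end{equation}
with $C_0=C_0(d)$. Let $\eps=1/(4dC_0)$. We show that each of the $4d$ integrals is at most $\eps\E(z)$ on a subspace of $\V$ of codimension at most $C(1+I_K)$. By \eqref{eq:EG} and \eqref{eq:contra}, these subspaces and the kernel of $B'(h)$ then have only $0$ in common. This gives $\dim\V\lesssim1+I_K\lesssim\Lambda(K)$, as required.

\medskip\noindent{\bf$\bullet$ The integral in $x$.}
Choose $T=T(d)$ so that $\Delta<T$ on $Z\times G^*$. Then $S(x,T)=G^*$ for all $x\in Z$, so the cells of generation $0$ all have the same set $P_Q$. Since $G^*$ contains the open unit ball, all the sets $M_Q$ lie in a ball of radius $C$, and so $I\lesssim I_K$.

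Impose the single condition $z_Q=0$ in generation $0$, and diagonalize the form $\eps\E(z)-\int_Zz^2dx$. On its negative subspace $\E$ is positive definite, because $\E(z)=0$ and $z_Q=0$ force $z=0$ on the hemisphere. Proposition \ref{prop:count}, with $\beta=0$ and $\lambda=1/\eps$, bounds the dimension of this subspace by $CI_K$.

\medskip\noindent{\bf$\bullet$ The integral in $y$.}
Let $t=\eps/3$. We have $\Delta(x',\nabla\varphi(x))\le2R|x-x'|$. So there are distinct points $x_1,\dots,x_m\in Z$, with $m\lesssim1$, such that the sets $S(x_i,t)$ cover $\nabla\varphi(Z)$. The differences $\Delta(x_i,\cdot)-\Delta(x_j,\cdot)$ are affine. Hence the sets
$$P_i=\{y\in S(x_i,t):\ \Delta(x_i,y)<\Delta(x_j,y)\text{ for all }j\ne i\}$$
are open, convex and disjoint, and cover $\nabla\varphi(Z)$ up to a null set. If $\int_{P_i}z\,dy=0$ for all $i$, Lemma \ref{lem:poinc} gives $\int_{\nabla\varphi(Z)}z^2dy\le\eps\E(z)$.\qed

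\section{The examples}\label{s:ex}

\subsection{Convexity of the functional near a rounded vertex}

We shall use the fact that convexity of a $1$-homogeneous extension can be checked locally on the sphere.

\begin{lemma}\label{lem:bump}
There is $L=L(d,R)$ with the following property. Let $K$ be symmetric with $\BB\subset K\subset R\BB$. Suppose that $h$ is smooth and $0<h''+h\Id\le\eps\Id$ on a cap $\omega$ of radius $r$, where $L\eps^s\le r\le\pi/4$. Then there is a smooth even admissible $v$, with compact support in $\omega\cup(-\omega)$, such that $q_h(v)>0$.
\end{lemma}

\begin{proof}
Take an even pair of smooth bumps with $\int|\nabla v|^2\lesssim r^{-2}\int v^2$. It is admissible because $h''+h\Id>0$ on its support. There $0<U\le\eps^{2s}\Id$, so \eqref{eq:J} and \eqref{eq:A''} give $q_h(v)\ge(c-C\eps^{2s}r^{-2})\int v^2d\sigma$.
\end{proof}

\begin{remark}\label{rem:span}
Suppose that $m\le\infty$ even admissible directions have disjoint supports and satisfy $q_h>0$. Then $q_h$ is positive definite on their span. By \eqref{eq:J}, $J''(h)$ is positive definite on the kernel of $B'(h)$ in this span, which has dimension at least $m-1$.
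\end{remark}

\subsection{Proof of Theorem \ref{th:example}}

We attach to the ball a dense sequence of small cones with rounded tips. Each new tip could destroy the admissibility of the directions found earlier, so we correct these directions as we go.

Assume $\eta<1$, and let $L=L(d,2)$ be given by Lemma \ref{lem:bump}. Let $(O_i)_{i\ge1}$ be a basis of the topology of $\Sph$ made of caps of radius less than $\pi/4$. We say that $\theta$ is {\it regular} for $h$ if, near $\theta$, $h$ is the sum of a positive constant and a linear function.

We construct even support functions $1\le h_j<1+\eta$ for which almost every point is regular, starting from $h_0=1$. We also construct numbers $t_i,c_i>0$, symmetric open sets $\Omega_i\Subset O_i\cup(-O_i)$, and smooth even functions $v_{i,j}$ for $1\le i\le j$, such that
\begin{equation}\label{eq:ind}
\begin{gathered}
\supp v_{i,j}\subset\Omega_i,\qquad q_{h_j}(v_{i,j})>c_i,\\
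h_j\pm t\,v_{i,j}\text{ are support functions for some }t>t_i .
\end{gathered}
\end{equation}
Suppose this is done up to $j-1$. Pick a point $u\in O_j$ that is regular for $h_{j-1}$, so that $h_{j-1}=a+\ell$ near $u$, with $a>0$ and $\ell$ linear.

\medskip\noindent{\bf$\bullet$ Step 1: Making the old directions linear near $\pm u$.}
Let $i<j$. If $u\notin\Omega_i$, then $v_{i,j-1}$ vanishes near $\pm u$, and we set $v_{i,j}=v_{i,j-1}$.

Otherwise, let $\varphi$ and $w$ represent $h_{j-1}$ and $v_{i,j-1}$ in the chart centered at $u$, and let $w_0$ be the first-order Taylor polynomial of $w$ at $0$. For small $\zeta>0$, take a smooth $\chi:\R^n\to[0,1]$ that vanishes near $0$, equals $1$ for $|x|\ge\zeta$, and satisfies $|x||\nabla\chi|+|x|^2|D^2\chi|\le\zeta$. A slowly varying function of $\log|x|$ will do. The function $\tilde w=w_0+\chi(w-w_0)$ satisfies $D^2\tilde w=\chi D^2w+O(\zeta)$.

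With $t$ as in \eqref{eq:ind}, fix $t'\in(t_i,t)$. For $|x|\le\zeta$ and $\zeta$ small,
$$D^2\varphi\pm t'D^2\tilde w\ge(1-t'/t)D^2\varphi-O(\zeta)\Id>0 .$$
Let $v_{i,j}$ be obtained by this change near $u$ and the symmetric change near $-u$. It is linear near each of $\pm u$, and $h_{j-1}\pm t'v_{i,j}$ are support functions. For small $\zeta$ we also have $\supp v_{i,j}\subset\Omega_i$, $\|v_{i,j}-v_{i,j-1}\|_\infty\le2^{-j}$ and $q_{h_{j-1}}(v_{i,j})>c_i$. The last point follows from the continuity noted after \eqref{eq:J}, applied to $t_iv=(h+t_iv)-h$.

\medskip\noindent{\bf$\bullet$ Step 2: Adding a tip.}
For small $\eps\in(0,a)$, let $\omega_j$ be the cap of center $u$ and radius $r=L\eps^s$, and put
$$h_j(\theta)=h_{j-1}(\theta)+(a-\eps)\Big(\frac{|\theta\cdot u|}{\cos r}-1\Big)_+ .$$
We take $\eps$ so small that $\overline{\omega_j}\subset O_j$ and that, near $\overline{\omega_j}$, $h_{j-1}=a+\ell$ and all the $v_{i,j}$ with $i<j$ are linear. There the homogeneous extension of $h_j$ is
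$$\ell(p)+\eps|p|+(a-\eps)\max\big(|p|,\,p\cdot u/\cos r\big),$$
which is convex, and remains so after adding a linear function. Hence $h_j$ and $h_j\pm t'v_{i,j}$ are support functions. Almost every point is regular for $h_j$, and $h_j''+h_j\Id=\eps\Id$ on $\pm\omega_j$.

As $\eps\to0$, $h_j\to h_{j-1}$ uniformly. So for small $\eps$ we have \eqref{eq:ind} for $i<j$, as well as $h_j<1+\eta$ and $\|h_j-h_{j-1}\|_\infty\le2^{-j}$. Moreover $\sigma(\omega_j)\lesssim(\eps^{-n})^{-s}$. By the hypothesis on $\Phi$, we can choose such an $\eps=\eps_j$ with
\begin{equation}\label{eq:sum}
\sigma(\omega_j)\big(1+\Phi(\eps_j^{-n})\big)\le2^{-j}.
\end{equation}
Lemma \ref{lem:bump} on $\omega_j$ provides $v_{j,j}$, and we choose $\Omega_j,t_j,c_j$ so that \eqref{eq:ind} holds for $i=j$.

\medskip\noindent{\bf$\bullet$ Step 3: Passing to the limit.}
Let $h=\lim h_j$ and $v_i=\lim_jv_{i,j}$; both limits are uniform. Then $h$ is the support function of a symmetric body $\BB\subset K\subset(1+\eta)\BB$. The functions $h\pm t_iv_i$ are support functions, $\supp v_i\subset O_i\cup(-O_i)$, and $q_h(v_i)\ge c_i>0$. Every nonempty open set $O$ contains infinitely many $O_i$ for which the sets $O_i\cup(-O_i)$ are disjoint. So (ii) follows from Remark \ref{rem:span}.

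By \eqref{eq:sum}, almost every $\theta$ lies in only finitely many of the caps $\pm\omega_j$, and then $h(\theta)=h_j(\theta)$ for large $j$. The second-order expansions of $h$ and $h_j$ agree at almost every point of $\{h=h_j\}$, namely at the density points where both exist. Thus, for almost every $\theta$, either $\kappa(\theta)=1$, or $\kappa(\theta)=\eps_j^{-n}$ where $j$ is the last index with $\theta\in\pm\omega_j$. Now (i) follows from \eqref{eq:sum}.\qed

\subsection{Proof of the lower bound in Theorem \ref{th:index}}

The support function of $K_\eps$ is $\eps+\sum|\theta_i|$. So $h''+h\Id=\eps\Id$ off the coordinate hyperplanes, and $\Lambda(K_\eps)\approx\eps^{-ns}$ for $\eps\le1$. For small $\eps$, the open positive orthant of the sphere contains at least $c\,\eps^{-ns}$ disjoint caps of radius $L\eps^s$. We conclude with Lemma \ref{lem:bump} and Remark \ref{rem:span}.\qed

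\subsection{Proof of Corollary \ref{cor:lp}}

Let $p'$ be the conjugate exponent of $p$. In each of the $2d$ coordinate charts, $\varphi(x)=(1+\sum|x_i|^{p'})^{1/p'}$. Off the coordinate hyperplanes, a direct computation gives
$$\det D^2\varphi=(p'-1)^n\varphi^{\,n(1-p')-p'}\prod_i|x_i|^{p'-2},\qquad0<D^2\varphi\le(p'-1)\,\mathrm{diag}\big(|x_i|^{p'-2}\big).$$

If $p>2-\frac2d$, then $(p'-2)s<1$. Hence $\kappa^s$ is integrable, and Theorem \ref{th:index} applies.

If $p<2-\frac2d$, then $(p'-2)s>1$. For small $\rho$, the point $x=(\rho,\dots,\rho)$ is the center of a cap of radius $c\rho$ on which $h$ is smooth and $0<h''+h\Id\le C_{p,d}\,\rho^{p'-2}\Id$. After a fixed dilation of the body, these caps satisfy the hypothesis of Lemma \ref{lem:bump} for all small $\rho$. We take infinitely many disjoint ones and use Remark \ref{rem:span}.\qed

\begin{remark}
At $p=2-\frac2d$ we have $\Lambda(B_p^d)=\infty$, and the two terms of $q_h$ have the same order on the caps above. We have not decided whether the index is finite in this case.
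\end{remark}

\begin{thebibliography}{99}
\bibitem{AAFM} R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, {\it ACM Trans. Algorithms} 18 (2022).
\bibitem{BaL} I. B\'ar\'any, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, {\it Mathematika} 35 (1988).
\bibitem{BL} H. J. Brascamp, E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\it J. Funct. Anal.} 22 (1976).
\bibitem{BFL} D. Bucur, I. Fragal\`a, J. Lamboley, Optimal convex shapes for concave functionals, arXiv:1102.1887.
\bibitem{CLXX} S. Chen, Y. Li, D. Xi, Z.-F. Xu, The Mahler conjecture in three dimensions, arXiv:2605.09334.
\bibitem{C} A. Colesanti, From the Brunn--Minkowski inequality to a class of Poincar\'e-type inequalities, {\it Commun. Contemp. Math.} 10 (2008).
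\bibitem{F} R. L. Frank, Cwikel's theorem and the CLR inequality, {\it J. Spectr. Theory} 4 (2014).
\bibitem{HK} P. Haj\l asz, P. Koskela, Sobolev met Poincar\'e, {\it Mem. Amer. Math. Soc.} 145 (2000), no. 688.
\bibitem{HHL} E. M. Harrell, A. Henrot, J. Lamboley, On the local minimizers of the Mahler volume, {\it J. Convex Anal.} 22 (2015); arXiv:1104.3663.
\bibitem{IS} H. Iriyeh, M. Shibata, Symmetric Mahler's conjecture for the volume product in the 3-dimensional case, {\it Duke Math. J.} 169 (2020).
\bibitem{Kl} B. Klartag, Isotropic constants and Mahler volumes, {\it Adv. Math.} 330 (2018).
\bibitem{KM} A. V. Kolesnikov, E. Milman, Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary, {\it J. Geom. Anal.} 27 (2017).
\bibitem{Ma} D. Maldonado, The Monge--Amp\`ere quasi-metric structure admits a Sobolev inequality, {\it Math. Res. Lett.} 20 (2013).
\bibitem{MR} M. Meyer, S. Reisner, Shadow systems and volumes of polar convex bodies, {\it Mathematika} 53 (2006).
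\bibitem{OA} OpenAI, {\it The symmetric Mahler conjecture and its equality cases} and {\it The Mahler conjecture for general convex bodies}, preprints, September 2026, github.com/openai/math.
\bibitem{RSW} S. Reisner, C. Sch\"utt, E. M. Werner, A note on Mahler's conjecture, arXiv:1009.3583.
\bibitem{Ro} R. T. Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.
\bibitem{Ru} M. Rumin, Spectral density and Sobolev inequalities for pure and mixed states, {\it Geom. Funct. Anal.} 20 (2010).
\bibitem{Sc} R. Schneider, {\it Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{TW} G.-J. Tian, X.-J. Wang, A class of Sobolev type inequalities, {\it Methods Appl. Anal.} 15 (2008), 263--276.
\end{thebibliography}

\end{document}
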